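# On uniform boundedness of SGD with momentum under arbitrary step-size schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with momentum is known to have bounded second moments on smooth dissipative losses for a list of step-size policies. We show that the shape of the schedule is irrelevant below an explicit level. For an $L$-smooth, $R$-dissipative loss, one bound holds for all deterministic schedules with $\eta_k\le\bar\eta<2/(LD)$, where $D$ depends only on the momentum parameter and the multiplicative noise. Under finite variance, this level is optimal within a factor of six. The result extends to losses with sub-quadratic tails, with an optimal range of moments. For such losses we also replace smoothness by a growth condition on the gradient and find the exact step-size threshold, for every momentum parameter and noise level. Below it, all schedules are stable. Above it, a constant step-size can send every trajectory to infinity.

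## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be a possibly non-convex loss, accessible through unbiased estimates $g_k$ of its gradient. SGD with momentum (Polyak, 1964) starts from a fixed point $x_1$ and $v_1=0$, and iterates

$$
v_{k+1}=\beta v_k+(1-\beta)g_k,\qquad x_{k+1}=x_k-\eta_kv_{k+1},\tag{1}
$$

where $\beta\in[0,1)$. The choice $\beta=0$ gives plain SGD. We ask for which step-sizes the moments of $\|x_k-x^*\|$ and $f(x_k)-f^*$ stay bounded as $k$ grows.

**Motivation.** Wang and Johansson (2022) studied this question for dissipative losses. For SGD they allow any step-sizes below $\theta_1/((1+\rho)L^2)$, where $\theta_1$ is the dissipativity constant and $\rho$ measures multiplicative noise. With momentum they treat constant step-sizes, four decay laws and stage-wise combinations, case by case. Their decay laws also need lower bounds on the step-size, such as $\eta_1\ge2/\theta_1$. Warm-up and general cyclical schedules are not covered. Moreover, when dissipativity comes from weight decay, $\theta_1$ is very small, and so are the admissible step-sizes.

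The difficulty is that momentum carries a gradient computed during a small step into later, possibly much larger, steps. Lyapunov functions that weight $\|v_k\|^2$ by the current step-size therefore need control of $\eta_{k+1}/\eta_k$.

**Related work.** Constant step-size SGD on dissipative losses is analyzed by Yu et al. (2021). For momentum, Liu et al. (2020) treat constant and multistage parameters, Lee et al. (2026) constant step-sizes, and Gallon and Jentzen (2026) non-increasing ones. Kondo and Iiduka (2026) bound gradient norms under the ratio condition $\eta_{k+1}\le c\eta_k$ with $c<\beta^{-2}$. Arguments that track the error between momentum and gradient, as in Ghadimi et al. (2020), need no monotonicity. For fixed $\beta$, however, they incur a noise term per iteration that does not shrink with $\eta_k$. Wang et al. (2024) compare (1) with SGD run on forward averages of the step-sizes, over $O(1/\eta)$ iterations as $\eta\to0$. We borrow their change of variables. Banman et al. (2022) show that time-varying data can destabilize momentum.

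For weak restoring forces, uniform moment bounds go back to Pemantle and Rosenthal (1999); see also Kulik and Pavlyukevich (2020) and Ganguly and Chatterjee (2022). The moment range in Section 4 is the one found in the first two of these works. Our task there is to establish a drift condition for (1) under arbitrary schedules. Zhang et al. (2025) study sub-quadratic SGD without momentum.

**Contributions.** We construct one Lyapunov function that serves all schedules. Its weight on $\|v_k\|^2$ is a concave quadratic in the forward-averaged step-size. For losses with quadratic tails we obtain the following.

- Iterates and function values are uniformly bounded for every schedule below a level $\bar\eta<2/(LD)$ that does not involve $\theta_1$ (Theorem 3.1). This contains the boundedness statements of Theorems 3.1–3.4 of Wang and Johansson (2022) and extends them to higher moments.
- Under finite variance, this level is optimal within a factor of six for all $\beta$ and $\rho$ (Theorem 3.2).

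For losses with slower growth we obtain the following.

- Every schedule below an explicit level is stable under either smoothness or a growth condition on the gradient (Theorem 4.1). The earlier momentum theorems assume both.
- At critical gradient growth and finite variance, our step-size threshold is exact for all $\beta$ and $\rho$ (Theorem 4.2).
- Our range of moments is optimal (Theorem 4.3). In particular, Theorems 4.1 and 4.2 of Wang and Johansson (2022) need a stronger noise assumption than the one stated there.

## 2 Preliminaries

Throughout, $f$ is differentiable, $x^*$ is a global minimizer and $f^*=f(x^*)$. The $\sigma$-algebra $\mathcal F_k$ contains the information available before $g_k$ is drawn.

**Assumption 1.** There are $q\ge2$ and $\rho,\sigma\ge0$ such that $\xi_k=g_k-\nabla f(x_k)$ satisfies

$$
\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad \big(\mathbb E[\|\xi_k\|^q\mid\mathcal F_k]\big)^{2/q}\le\rho\|\nabla f(x_k)\|^2+\sigma^2 .
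$$

The case $q=2$ is the assumption of Wang and Johansson (2022).

**Definition 1 (Smoothness and growth).** The function $f$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. Its gradient has *$\tau$-growth*, where $\tau\ge0$, if $\|\nabla f(x)\|^2\le\theta_3(1+\|x-x^*\|^{2\tau})$ for all $x$.

**Definition 2 (Schedules).** An *$\bar\eta$-schedule* is any deterministic sequence $(\eta_k)_{k\ge1}$ in $[0,\bar\eta]$. Finite schedules are padded with zeros. A quantity is *uniformly bounded* if it has a bound that depends neither on $k$ nor on the $\bar\eta$-schedule.

**Notations.** We write

$$
\varepsilon=1-\beta,\qquad \mu=\frac\beta\varepsilon,\qquad \kappa=\frac{1+\beta}{1-\beta}=1+2\mu,\qquad \rho_q=(q-1)\rho,\qquad \sigma_q^2=(q-1)\sigma^2 .
$$

All our step-size conditions are expressed through

$$
\lambda=\frac{\beta+\sqrt{1+(1-\beta^2)\rho_q}}{1+\beta},\qquad D=1+\rho_q+\frac{2\beta\lambda}{1-\beta}.\tag{2}
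$$

Since $0\le\lambda-1\le\min\{\varepsilon\rho_q/2,\sqrt{\rho_q/\kappa}\}$, we have

$$
\kappa+\rho_q\le D\le\kappa+\rho_q+\min\{\beta\rho_q,\sqrt{\kappa\rho_q}\}.\tag{3}
$$

In particular, $D=1+\rho_q$ for SGD, and $D=\kappa$ when $\rho=0$.

## 3 Non-convex Functions with Quadratic Tails

We use the following notion from Wang and Johansson (2022).

**Definition 3 ($R$-dissipativity).** The function $f$ is *$R$-dissipative* if, for some $\theta_1>0$ and $\theta_2,R\ge0$,

$$
\langle x-x^*,\nabla f(x)\rangle\ge\theta_1\|x-x^*\|^2-\theta_2\qquad\text{whenever }\|x-x^*\|\ge R.\tag{4}
$$

If $f$ is also $L$-smooth, letting $\|x\|\to\infty$ shows that $\theta_1\le L$.

### 3.1 Applications

Two of their examples illustrate the two cases of our first theorem.

**Weight decay.** Let $f=f_0+\frac w2\|\cdot\|^2$, where $f_0$ is smooth and $\|\nabla f_0\|\le G$. Since $\nabla f(x^*)=0$, the left side of (4) is at least $w\|x-x^*\|^2-2G\|x-x^*\|$. Thus (4) holds with $\theta_1=w/2$ and $\theta_2=2G^2/w$. The earlier results allow step-sizes of order $w/L^2$. Ours do not shrink as $w\to0$.

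**Phase retrieval.** Let $f(x)=\frac1{2n}\sum_i(|\langle a_i,x\rangle|-b_i)^2$, where the $a_i$ span $\mathbb R^d$. Its subgradients differ from a positive definite linear map by a bounded term. They therefore satisfy (4) and have $1$-growth, although $f$ is not smooth (see Remark 2).

### 3.2 Uniform Boundedness of SGD with and without Momentum

Our first result is proved in Appendix B.

**Theorem 3.1 (Arbitrary step-sizes).** *Let $f$ be $R$-dissipative, let Assumption 1 hold and let $\beta\in[0,1)$. Suppose that one of the following holds:*

- **(S)** *$f$ is $L$-smooth and $\bar\eta<2/(LD)$;*
- **(G)** *$\nabla f$ has $1$-growth and $\bar\eta<2\theta_1/(\theta_3D)$.*

*Then $\mathbb E\|x_k-x^*\|^q$ and $\mathbb E(f(x_k)-f^*)^{q/2}$ are uniformly bounded over all $\bar\eta$-schedules.*

*In case (S), put $\delta=1-\bar\eta LD/2$, $c=\delta\theta_1^2/(12L)$ and $r^2=\max\{R^2,2\theta_2/\theta_1\}$. Then*

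$$
\big(\mathbb E(f(x_k)-f^*)^{q/2}\big)^{2/q}\le\Delta_k:=4\lambda\Big(2e^{-c\sum_{j<k}\eta_j}(f(x_1)-f^*)+Lr^2+\frac{3L\sigma_q^2\bar\eta}{2c}\Big),\tag{5}
$$

*and $(\mathbb E\|x_k-x^*\|^q)^{2/q}\le r^2+2L\Delta_k/\theta_1^2$.*

The step-size may jump between $0$ and $\bar\eta$ arbitrarily often. Warm-up, restarts, cyclical rules and all decay laws are thus covered by one statement. For $\beta=0$ and $q=2$, case (S) reduces to the standard descent argument (Bottou et al., 2018). The main content is the case $\beta>0$.

**Remark 1.** For $q=2$, the step-size conditions in Theorems 3.1–3.4 of Wang and Johansson (2022) all imply (S). This is checked at the end of Appendix B.

**Remark 2 (Non-smooth losses).** In case (G), here and in Theorem 4.1, the bound on the iterates uses $\nabla f$ only as a measurable vector field satisfying the dissipativity and growth inequalities. It therefore applies to subgradient selections.

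### 3.3 Sharpness of the Step-size Bound

Fix $\beta$, $\rho$, $L$ and $q=2$. Let $\eta_*$ be the supremum of all $\bar\eta$ such that $\sup_k\mathbb E\|x_k-x^*\|^2<\infty$ for every $L$-smooth $R$-dissipative loss, every oracle satisfying Assumption 1, every $x_1$ and every $\bar\eta$-schedule.

**Theorem 3.2 (Largest safe step-size).** *For all $\beta\in[0,1)$ and $\rho\ge0$,*

$$
\frac2{LD}\le\eta_*\le\frac2L\min\Big\{\frac4\kappa,\ \frac1{\rho+1/\kappa}\Big\}\le\frac{12}{LD}.\tag{6}
$$

*Moreover, $\eta_*LD/2$ equals $1$ when $\beta=0$, and tends to $1$ as $\rho/\kappa\to\infty$.*

The upper bounds come from $f(x)=Lx^2/2$. With exact gradients, constant step-sizes converge on this function for all $\eta<2\kappa/L$ (Polyak, 1964). For $\beta=0.9$ this limit is $38/L$, whereas $2/(19L)\le\eta_*\le8/(19L)$ when $\rho=0$. The factor $1-\beta$ in (S) is therefore unavoidable once all schedules are allowed.

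## 4 Non-convex Functions with Sub-quadratic Tails

We now weaken (4), again following Wang and Johansson (2022).

**Definition 4 (Generalized $R$-dissipativity).** The function $f$ is *$R$-dissipative of order $p\in(0,2]$* if, for some $\theta_1>0$ and $\theta_2,R\ge0$,

$$
\langle x-x^*,\nabla f(x)\rangle\ge\theta_1\|x-x^*\|^p-\theta_2\qquad\text{whenever }\|x-x^*\|\ge R.\tag{7}
$$

### 4.1 Applications of Generalized Dissipativity

A coercive convex function grows at least linearly and satisfies $\langle x-x^*,\nabla f(x)\rangle\ge f(x)-f^*$. It is therefore dissipative of order $1$.

**Logistic regression with an $\ell_1$ penalty.** This loss is not smooth, but its subgradients are bounded, so $p=1$ and $\tau=0$. Mini-batch noise on a finite dataset is bounded, so every $q$ is allowed. Theorem 4.1 bounds all moments of the iterates, for every $\beta$ and every bounded schedule.

**Logistic regression with a free intercept.** Suppose that both labels occur and that weight decay acts on all parameters except the intercept. The loss is smooth, convex and coercive. The intercept forces $p\le1$, while the other coordinates force $\tau\ge1$. The condition $\tau\le p/2$ of the earlier work fails, but case (S) below applies.

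### 4.2 Uniform Boundedness Under Generalized Dissipativity

The theorems of this section are proved in Appendix C.

**Theorem 4.1 (Arbitrary step-sizes).** *Let $f$ be $R$-dissipative of order $p\in(0,2)$, let Assumption 1 hold and let $\beta\in[0,1)$. Suppose that one of the following holds:*

- **(S)** *$f$ is $L$-smooth and $\bar\eta<2/(LD)$;*
- **(G)** *$\nabla f$ has $\tau$-growth, and either $\tau<p/2$ with $\bar\eta$ arbitrary, or $\tau=p/2$ with $\bar\eta<2\theta_1/(\theta_3D)$.*

*Then, for every $0<m<q+p-2$, the quantities $\mathbb E\|x_k-x^*\|^m$ and $\mathbb E(f(x_k)-f^*)^{m/(1+\tau)}$ are uniformly bounded over all $\bar\eta$-schedules. In case (S) we take $\tau=1$.*

### 4.3 Sharpness Under Generalized Dissipativity

At the critical growth $\tau=p/2$, the constant $D$ is exact, including the square root in (2).

**Theorem 4.2 (Exact threshold).** *Let $q=2$, $\beta\in[0,1)$, $\rho\ge0$, $p\in(0,2)$ and $\theta_1,\theta_3>0$. Let*

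$$
\eta=a\,\frac{2\theta_1}{\theta_3D}\qquad\text{with }a>1 .
$$

*There are a function $f\in C^\infty(\mathbb R^3)$ satisfying (7) and $\|\nabla f(x)\|^2\le\theta_3\|x-x^*\|^p$, an oracle satisfying Assumption 1 with $\sigma=0$, and a point $x_1$, such that the constant step-size $\eta$ gives $\|x_k\|\to\infty$ along every trajectory.*

*The same holds for $p=2$ if $\theta_1^2/\theta_3$ is sufficiently small in terms of $a,\beta,\rho$.*

For $p<2$, the worst schedule thus has the same threshold as a constant step-size in this class. The last assertion shows that, for $q=2$, the number $D$ in Theorem 3.1(G) cannot be decreased for any pair $(\beta,\rho)$.

The range of moments cannot be enlarged either.

**Theorem 4.3 (Exact range of moments).** *Let $p\in(0,2)$, $q\ge2$, $\sigma>0$, $\beta\in[0,1)$ and $0<\eta\le(1-\beta)/4$. There are a $1$-smooth function on $\mathbb R$, dissipative of order $p$ and with $\tau$-growth for some $\tau<p/2$, and an oracle satisfying Assumption 1 with $\rho=0$, such that the constant step-size $\eta$ and $x_1=1$ give*

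$$
\sup_k\mathbb E|x_k-x^*|^{q+p-2}=\infty .
$$

*If $q=2$, then also $\sup_k\mathbb E[f(x_k)-f^*]=\infty$.*

In both theorems the law of the oracle depends only on the query point. Theorems 4.1 and 4.3 show that, for $p<2$, bounded second moments are guaranteed exactly when $q>4-p$. The claims in Theorems 4.1 and 4.2 of Wang and Johansson (2022), which use $q=2$, therefore fail as stated.

## 5 Conclusion

On dissipative losses, an upper bound on the step-size suffices for the stability of SGD with momentum. Its size is governed by the single constant $D$. Under finite variance, our bound is exact for sub-quadratic losses with critical gradient growth, and within a factor of six for smooth losses with quadratic tails. We have not determined the exact constant for smooth losses when $\beta>0$, nor the behaviour at the thresholds themselves. Noise with infinite variance and step-sizes that depend on the trajectory are outside our analysis.

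## A A Lyapunov Function for Arbitrary Schedules

In the appendices we translate so that $x^*=0$. We put $s=q/2$ and, for $Y\ge0$, write $[Y]_k=(\mathbb E[Y^s\mid\mathcal F_k])^{1/s}$. Constants $c,C>0$ never depend on $k$ or on the schedule.

The first lemma is a version of a known martingale moment inequality (see Rio, 2009). It reduces general $q$ to the computation for $q=2$.

**Lemma A.1.** *Let $\Psi\ge0$ be $H$-smooth, and let $\xi$ be a centered random vector with $\nu=(\mathbb E\|\xi\|^q)^{2/q}<\infty$. Then $(\mathbb E\Psi(\xi)^s)^{1/s}\le\Psi(0)+(q-1)H\nu/2$.*

*Proof.* For $\iota>0$, let $Q(y)=\iota+\Psi(0)+\langle\nabla\Psi(0),y\rangle+H\|y\|^2/2$. Then $Q\ge\Psi+\iota>0$, and hence $\|\nabla Q\|^2\le2HQ$. Put $\phi(t)=\mathbb EQ(t\xi)^s$ for $t\in[0,1]$. The first two derivatives of the integrand are bounded by a multiple of $1+\|\xi\|^q$, so we may differentiate under the expectation. This gives $\phi'(0)=0$ and, by Hölder's inequality,

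$$
\phi''=\mathbb E\big[sHQ^{s-1}\|\xi\|^2+s(s-1)Q^{s-2}\langle\nabla Q,\xi\rangle^2\big]\le s(q-1)H\nu\,\phi^{1-1/s}.
$$

Therefore $(\phi^{1/s})''\le s^{-1}\phi^{1/s-1}\phi''\le(q-1)H\nu$. Integrate twice and let $\iota\to0$. ∎

As in Wang et al. (2024), define

$$
\gamma_k=\varepsilon\sum_{j\ge k}\beta^{j-k}\eta_j\in[0,\bar\eta],\qquad z_k=x_k-\mu\gamma_kv_k .
$$

Then $\gamma_k=\varepsilon\eta_k+\beta\gamma_{k+1}$. Hence $z_{k+1}=x_k-\gamma_kv_{k+1}/\varepsilon$, that is,

$$
z_{k+1}=z_k-\gamma_kg_k.\tag{8}
$$

The number $\lambda\in[1,1+\rho_q]$ in (2) is the positive solution of

$$
\lambda^2=(\beta\lambda+\varepsilon)^2+\varepsilon^2\rho_q.\tag{9}
$$

Put $\omega=1-\beta^2-\beta\varepsilon/\lambda$. Then $\varepsilon\le\omega\le1-\beta^2$, and (9) gives $\omega\lambda^2=\beta\varepsilon\lambda+\varepsilon^2(1+\rho_q)$. We now introduce

$$
B_k=(1+\beta)\bar\eta\gamma_k-\beta\gamma_k^2,\qquad K_k=\frac{\mu B_k}{2\lambda\omega}\|v_k\|^2,\qquad U_k=\mu\gamma_k\|v_k\|^2 .
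$$

Since $\gamma_k^2\le B_k\le2\bar\eta\gamma_k$ and $\mu\omega\le2$,

$$
K_k\le\frac{\bar\eta}{\lambda\varepsilon}U_k,\qquad \|x_k-z_k\|^2\le\min\{\mu\bar\eta U_k,\ 4\lambda K_k\}.\tag{10}
$$

The next lemma takes the place of all regularity assumptions on the schedule.

**Lemma A.2.** *For every $\bar\eta$-schedule,*

$$
\beta B_{k+1}\le(1+\beta)\bar\eta\gamma_k-\gamma_k^2,\qquad (1-\omega)B_{k+1}+\omega\gamma_k^2\le B_k .
$$

*Proof.* Let $t=\beta\gamma_{k+1}$, so that $t\le\min\{\gamma_k,\beta\bar\eta\}$ and $\beta B_{k+1}=(1+\beta)\bar\eta t-t^2$. The first claim is equivalent to

$$
(\gamma_k-t)\big((1+\beta)\bar\eta-\gamma_k-t\big)\ge0,
$$

and both factors are nonnegative. The second claim is affine in $\omega\in[\varepsilon,1]$. At $\omega=\varepsilon$ it is the first claim, and at $\omega=1$ it reads $\gamma_k^2\le B_k$. ∎

**Lemma A.3.** *Let Assumption 1 hold, let $\Phi\ge0$ be $\ell$-smooth and let $\ell'\ge\ell$. Then $W_k=\Phi(z_k)+\ell'K_k$ satisfies $[W_{k+1}]_k\le W_k-\gamma_kP_k$, where*

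$$
P_k=\langle\nabla\Phi(x_k),\nabla f(x_k)\rangle-\ell'\bar\eta\Big(\frac D2\|\nabla f(x_k)\|^2+\sigma_q^2\Big)+\frac{\ell'-\ell}{2\lambda}U_k.\tag{11}
$$

*Proof.* Write $\gamma=\gamma_k$, $h=\nabla f(x_k)$, $G=\|h\|$, $V=\|v_k\|$ and $N=\rho_qG^2+\sigma_q^2$. Given $\mathcal F_k$, equations (1) and (8) show that $W_{k+1}$ is a nonnegative $H$-smooth function of $\xi_k$, with $H=\ell\gamma^2+\ell'\mu B_{k+1}\varepsilon^2/(\lambda\omega)$. Lemma A.1, applied conditionally, gives

$$
[W_{k+1}]_k\le\Phi(z_k-\gamma h)+\frac{\ell\gamma^2N}2+\ell'\widehat K,\qquad \widehat K=\frac{\mu B_{k+1}}{2\lambda\omega}\big(\|\beta v_k+\varepsilon h\|^2+\varepsilon^2N\big).
$$

By smoothness of $\Phi$ and $\|x_k-z_k\|=\mu\gamma V$,

$$
\Phi(z_k-\gamma h)\le\Phi(z_k)-\gamma\langle\nabla\Phi(x_k),h\rangle+\ell\mu\gamma^2VG+\frac{\ell\gamma^2G^2}2 .
$$

Using $2VG\le V^2/\lambda+\lambda G^2$, we obtain

$$
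[W_{k+1}]_k\le\Phi(z_k)-\gamma\langle\nabla\Phi(x_k),h\rangle+\ell S+\ell'\widehat K,\tag{12}
$$

where

$$
S=\frac{\gamma^2}2\Big(\frac{\mu V^2}\lambda+(1+\rho_q+\mu\lambda)G^2+\sigma_q^2\Big)\ge\frac{\gamma U_k}{2\lambda}.
$$

The same bound on $2VG$ gives

$$
\widehat K\le\frac{\mu B_{k+1}}{2\lambda\omega}\big((1-\omega)V^2+\omega\lambda^2G^2+\varepsilon^2\sigma_q^2\big).
$$

We add $S$ to this estimate and treat the three kinds of terms with Lemma A.2.

- By its second inequality, the terms in $V^2$ sum to at most $K_k$.
- Its first inequality reads $\mu B_{k+1}\le\kappa\bar\eta\gamma-(1+\mu)\gamma^2$. The coefficient of $G^2/2$ is thus at most $\lambda\kappa\bar\eta\gamma+(1+\rho_q-\lambda)\gamma^2\le D\bar\eta\gamma$.
- Since $\lambda\omega\ge\varepsilon$, the coefficient of $\sigma_q^2/2$ is at most $\gamma^2+\beta B_{k+1}\le2\bar\eta\gamma$.

Hence $S+\widehat K\le K_k+\bar\eta\gamma(DG^2/2+\sigma_q^2)$. To conclude, write $\ell S+\ell'\widehat K=\ell'(S+\widehat K)-(\ell'-\ell)S$ in (12). ∎

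**Lemma A.4.** *Under the hypotheses of Theorem 3.1 (with $p=2$) or of Theorem 4.1, one can choose $\Phi$ and $\ell'$, independently of the schedule, so that*

$$
\|x_k\|^2\le8\lambda W_k,\qquad [W_{k+1}]_k\le W_k-c\gamma_kW_k^{p/2}+C\gamma_k.\tag{13}
$$

*Proof.* The gradient is bounded on bounded sets, so $\langle x,\nabla f(x)\rangle\ge\theta_1\|x\|^p-C$ for all $x$.

In case (S), take

$$
\Phi(x)=\tfrac12\|x\|^2+M(f(x)-f^*),\qquad M=\frac{\bar\eta D}{1-\bar\eta LD/2},\qquad \ell=1+ML,\qquad \ell'=2+ML.
$$

Then $\ell'\bar\eta D/2=M$, so the terms in $\|\nabla f(x_k)\|^2$ cancel in (11).

In case (G), take $\Phi(x)=\frac12\|x\|^2$ and $\ell=1$. If $\tau<p/2$, take $\ell'=2$. If $\tau=p/2$, take $\ell'>1$ with $\ell'\bar\eta D\theta_3<2\theta_1$.

In every case, (11) gives $P_k\ge c(\|x_k\|^p+U_k)-C$. By (10), $W_k\le C(\|x_k\|^2+U_k)$, and so $W_k^{p/2}\le C(\|x_k\|^p+U_k+1)$. This proves the second claim. The first follows from $\|x_k\|^2\le2\|z_k\|^2+8\lambda K_k$. ∎

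## B Proofs for Functions with Quadratic Tails

**Proof of Theorem 3.1.** Write $\|Y\|_s=(\mathbb EY^s)^{1/s}$. Decrease $c$ in (13) so that $c\bar\eta\le1$. Minkowski's inequality gives $\|W_{k+1}\|_s\le(1-c\gamma_k)\|W_k\|_s+C\gamma_k$. Hence $\|W_k\|_s\le\max\{\Phi(x_1),C/c\}$. Since $f(x)-f^*\le C(1+\|x\|^2)$, both moments are uniformly bounded.

For (5), let $\delta,c,r$ be as in the theorem. Apply Lemma A.3 with $\Phi=f-f^*$, $\ell=L$ and $\ell'=(1+\delta/2)L$. Since $(1+\delta/2)(1-\delta)\le1-\delta/2$,

$$
P_k\ge\frac\delta2\|\nabla f(x_k)\|^2+\frac{\delta L}{4\lambda}U_k-\frac32L\bar\eta\sigma_q^2 .
$$

Young's inequality in (4) gives, for all $x$,

$$
\|x\|^2\le r^2+\|\nabla f(x)\|^2/\theta_1^2.\tag{14}
$$

Also $\lambda\mu+3/(2\varepsilon)\le3D/2$, because $1/\varepsilon=1+\mu$ and $\lambda\ge1$. Together with (10) and $L\bar\eta D<2$, this yields

$$
W_k\le L\|x_k\|^2+\frac{L\bar\eta}\lambda\Big(\lambda\mu+\frac3{2\varepsilon}\Big)U_k\le Lr^2+\frac L{\theta_1^2}\|\nabla f(x_k)\|^2+\frac{3U_k}\lambda .
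$$

As $\theta_1\le L$, it follows that $P_k\ge c(W_k-W_\infty)$, where $W_\infty=Lr^2+3L\bar\eta\sigma_q^2/(2c)$. Since $c\bar\eta<1$, iteration gives

$$
\|W_k\|_s\le e^{-c\sum_{j<k}\gamma_j}(f(x_1)-f^*)+W_\infty .
$$

The identity $\gamma_j=\eta_j+\mu(\gamma_{j+1}-\gamma_j)$ shows that $\sum_{j<k}\gamma_j\ge\sum_{j<k}\eta_j-\mu\bar\eta$. Moreover, $e^{c\mu\bar\eta}\le e^{1/12}<2$. Finally, smoothness, the inequality $\|\nabla f\|^2\le2L(f-f^*)$ and (10) give

$$
f(x_k)-f^*\le2(f(z_k)-f^*)+L\|x_k-z_k\|^2\le4\lambda W_k .
$$

This proves (5). The bound on the iterates follows from (14) and $\|\nabla f\|^2\le2L(f-f^*)$. ∎

**Proof of Theorem 3.2.** The first inequality in (6) is Theorem 3.1. The last follows from $D\le\kappa+2\rho$, and the two final assertions follow from (3) and (6). For the middle inequality, rescale so that $L=1$ and take $f(x)=x^2/2$.

*Step 1: switching the step-size on and off.* Let $\eta>8/\kappa$ and use exact gradients. First run (1) with the constant step-size $\eta$ from the auxiliary state $x_1=v_1=1$, so that $v_2=1$. We claim that some iterate is smaller than $-1$.

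Suppose instead that $x_k\ge-1$ for all $k$. For $k\ge2$,

$$
\kappa(v_{k+1}-v_k)=2x_k-(v_k+v_{k+1}),\qquad \eta(v_k+v_{k+1})=x_{k-1}-x_{k+1}.
$$

Hence $E_k=\kappa\eta v_k^2+2x_kx_{k-1}$ satisfies $E_{k+1}=E_k-\eta(v_k+v_{k+1})^2$. If $v_2,\dots,v_n>0$, then $x_k\le1$ and $v_k\le1$ for $k\le n$, and so

$$
E_n\ge E_2-2\sum_{k=2}^{n-1}(x_{k-1}-x_{k+1})=\kappa\eta-2+2x_{n-1}+2x_n .
$$

Substituting $x_{n-1}=x_n+\eta v_n$ gives

$$
\kappa\eta\le2(1-x_n)^2+\eta v_n\big(\kappa v_n-2(1-x_n)\big).\tag{15}
$$

If all $v_k$ are positive, then $x_k$ converges, $v_k\to0$, and (15) gives $\kappa\eta\le8$. Otherwise, let $n\ge2$ be the first index with $v_{n+1}\le0$. Then $(\kappa-1)v_n\le-2x_n$, so the last term of (15) is nonpositive, and again $\kappa\eta\le8$. This contradiction proves the claim.

By linearity and continuity, there are $\Lambda>1$ and an integer $N$ with the following property. From any state with $v/x$ sufficiently close to $1$, a run of $N$ steps of size $\eta$ multiplies $|x|$ by at least $\Lambda$. Steps of size zero keep $x$ fixed and make $v$ converge to $x$. Starting from $(x_1,v_1)=(1,0)$, alternate sufficiently long runs of zero steps with runs of $N$ steps of size $\eta$. This deterministic schedule gives $\sup_k|x_k|=\infty$. Thus $\eta_*\le8/\kappa$.

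*Step 2: multiplicative noise.* Let $g_k=(1\pm\sqrt\rho)x_k$ with independent fair signs. Take $x_1=1$ and a constant step-size $\eta>2/(\rho+1/\kappa)$. Define

$$
Q_k=(1-\beta^2+2\beta\eta)x_k^2-2\beta\eta(1+\beta-\eta)x_kv_k+\kappa\beta^2\eta^2v_k^2 .
$$

Substituting $x_{k+1}=x_k-\eta v_{k+1}$ gives

$$
Q_{k+1}=(1-\beta^2+2\beta\eta)x_k^2-2\eta(1+\beta+\beta\eta)x_kv_{k+1}+\kappa\eta^2v_{k+1}^2 .
$$

Given $\mathcal F_k$, the variable $v_{k+1}$ has mean $\beta v_k+\varepsilon x_k$ and variance $\varepsilon^2\rho x_k^2$. Therefore

$$
\mathbb EQ_{k+1}=\mathbb EQ_k+(1-\beta^2)\eta\big(\eta(\rho+1/\kappa)-2\big)\mathbb Ex_k^2 .
$$

Suppose that $\mathbb Ex_k^2$ is bounded. Since $\eta v_{k+1}=x_k-x_{k+1}$, so is $\mathbb EQ_k$. The last identity then gives $\sum_k\mathbb Ex_k^2<\infty$, and hence $\mathbb EQ_k\to0$. This contradicts $\mathbb EQ_k\ge Q_1>0$. Thus $\eta_*\le2/(\rho+1/\kappa)$. ∎

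**Proof of Remark 1.** Recall that $\theta_1\le L$. The earlier condition for SGD gives $\bar\eta LD\le1$. The two earlier conditions for momentum imply

$$
\bar\eta L\le\frac{(1+\beta)\varepsilon^2}{\beta(1+\varepsilon^2)},\qquad \bar\eta L\le\frac1{2(1+\varepsilon^2)(1+\rho)}.
$$

By (3), $D\le2\mu+(1+\beta)(1+\rho)$. Hence $\bar\eta LD\le\frac{(2-\varepsilon)(1+4\varepsilon)}{2(1+\varepsilon^2)}$, which is smaller than $2$ because $8\varepsilon^2-7\varepsilon+2>0$. ∎

## C Proofs for Functions with Sub-quadratic Tails

### C.1 Uniform Boundedness

**Proof of Theorem 4.1.** Take $W_k$ from Lemma A.4. Put $Y_k=W_k^s$ and $b=(q+p-2)/q\in(0,1)$.

If $cW_k^{p/2}\ge2C$, then (13) gives $[W_{k+1}]_k\le W_k(1-\frac c2\gamma_kW_k^{p/2-1})$. The last factor must lie in $[0,1]$, so raising it to the power $s$ does not increase it. Hence $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-\frac c2\gamma_kY_k^b$. Otherwise $W_k$ is bounded by a constant, and $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le(W_k+C\gamma_k)^s\le Y_k+C'\gamma_k$. With $c_1=\min\{c/2,1/\bar\eta\}$ and a suitable $C_1$, both cases give

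$$
\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-c_1\gamma_kY_k^b+C_1\gamma_k.\tag{16}
$$

Fix $n$ and $t\ge1$. Define deterministic levels backwards in time by

$$
T_n=t,\qquad T_k=T_{k+1}+c_1\gamma_kT_{k+1}^b\quad(k<n).
$$

Then $T_{k+1}\le T_k\le2T_{k+1}$. On the event $\{Y_k\le T_k\}$ we have $Y_k^b\ge Y_kT_k^{b-1}$, so

$$
Y_k-c_1\gamma_kY_k^b\le\frac{Y_k}{T_k}\big(T_k-c_1\gamma_kT_k^b\big)\le\frac{Y_k}{T_k}T_{k+1}.
$$

By (16), $Z_k=\min\{Y_k/T_k,1\}$ therefore satisfies

$$
\mathbb E[Z_{k+1}\mid\mathcal F_k]\le Z_k+C_1\gamma_k/T_{k+1}
$$

on this event. Off the event, the same inequality holds because $Z_k=1$. Furthermore,

$$
\frac{\gamma_k}{T_{k+1}}=\frac{T_k-T_{k+1}}{c_1T_{k+1}^{1+b}}\le\frac4{c_1}\int_{T_{k+1}}^{T_k}\frac{dy}{y^{1+b}} .
$$

Summing over $k<n$ gives

$$
\mathbb P(Y_n\ge t)\le\mathbb EZ_n\le\frac{Y_1}t+\frac{4C_1}{c_1b\,t^b}.
$$

Since $m/q<b$, integration in $t$ bounds $\mathbb EY_n^{m/q}=\mathbb EW_n^{m/2}$ uniformly. The theorem follows from $\|x_n\|^2\le8\lambda W_n$ and $f(x)-f^*\le C(1+\|x\|^{1+\tau})$. ∎

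### C.2 The Exact Threshold

As in the construction of heavy-ball cycles by Goujaud et al. (2025), we first prescribe the trajectories and then fit a function to them. Here the trajectories form a tree. The gradient is nearly parallel to the momentum and the noise is orthogonal to both, which makes the estimates of Lemma A.3 asymptotically tight.

**Proof of Theorem 4.2.** Dividing $f$ by $\sqrt{\theta_3}$ and multiplying $\eta$ by $\sqrt{\theta_3}$, we may assume that $\theta_3=1$. Then $\eta=2a\theta_1/D$. Fix $0<b_0<b_1<1$ with $ab_0^2>1$. For $r_0\ge1$, put $\delta=\theta_1r_0^{p/2-1}$. We may take $\delta$ as small as needed: by enlarging $r_0$ if $p<2$, and by hypothesis if $p=2$. Constants in $O(\delta)$ depend only on $a,\beta,\rho,b_0,b_1$.

*Step 1: one transition.* Put $M=1+\sqrt{1+\rho}$. Consider a state $(x,v)$ with

$$
r=\|x\|\ge r_0,\qquad \|v\|\le Mu,\qquad\text{where }u=r^{p/2}.
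$$

Choose an orthonormal basis $e_1=x/r,e_2,e_3$ such that $\langle v,e_3\rangle=0$ and $t:=\langle v,e_2\rangle/u\ge0$. For any $b\in[b_0,b_1]$, define

$$
h=\theta_1r^{p-1}e_1+bu\,e_2,\qquad g^\pm=h\pm\sqrt\rho\,bu\,e_3 .
$$

The children of the state are $v^\pm=\beta v+\varepsilon g^\pm$, $x^\pm=x-\eta v^\pm$. If $\rho=0$, they are regarded as a single child.

We have $\theta_1r^{p-1}\le\delta u$ and $\eta u=O(\delta)r$. Hence $\|v^\pm\|\le(M-\varepsilon+\varepsilon\delta)u$ and $\|x^\pm-x\|=O(\delta)r$. In one transition, $r$ and $u$ thus change by factors $1+O(\delta)$, and $e_1$ changes by $O(\delta)$. For small $\delta$, the bound $\|v\|\le Mu$ passes to the children. Moreover,

$$
t^\pm=\sqrt{(\beta t+\varepsilon b)^2+\varepsilon^2\rho b^2}+O(\delta).\tag{17}
$$

For $z=x-\mu\eta v$, equation (8) and $2\theta_1=\eta D/a$ give

$$
\begin{aligned}
\|z^\pm\|^2-\|z\|^2&=-2\eta\langle x,g^\pm\rangle+2\mu\eta^2\langle v,g^\pm\rangle+\eta^2\|g^\pm\|^2\\
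&=\eta^2u^2\big(2\mu bt+(1+\rho)b^2-D/a+O(\delta)\big).
\end{aligned}\tag{18}
$$

Also $\|z\|=(1+O(\delta))\|x\|$, both at the state and at its children.

*Step 2: every branch escapes.* Start from $\|x_1\|=4r_0$ and $v_1=0$, and follow any branch with any choices of $b$. The square root in (17) is increasing in $b$. For $b=b_0$ it is a nondecreasing, $\beta$-Lipschitz function of $t\ge0$, with fixed point $\lambda b_0$ by (9). Thus

$$
(\lambda b_0-t^\pm)_+\le\beta(\lambda b_0-t)_++O(\delta).
$$

As long as $r_1,\dots,r_k\ge r_0$, it follows that $t_k\ge\lambda b_0(1-\beta^{k-1})-O(\delta)$. Then (18) gives

$$
\|z_{k+1}\|^2-\|z_k\|^2\ge\eta^2r_k^p\big(D(b_0^2-1/a)-2\mu\lambda\beta^{k-1}-O(\delta)\big).
$$

Choose $k_0$, independently of $\delta$, so that for $k\ge k_0$ and small $\delta$ the bracket is at least $c_0=D(b_0^2-1/a)/2>0$.

For small $\delta$, Step 1 gives $r_k\ge3r_0$ for $k\le k_0$, and it keeps the ratio $\|z\|/\|x\|$ in $[2/3,2]$. In particular, $\|z_{k_0}\|\ge2r_0$. Induction now shows that, for all $k\ge k_0$,

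$$
\|z_k\|^2\ge4r_0^2+(k-k_0)c_0\eta^2r_0^p,\qquad r_k\ge\|z_k\|/2\ge r_0 .
$$

So the whole tree is well defined, and $r_k\to\infty$ uniformly over its branches.

*Step 3: distinct positions.* Build the tree in breadth-first order. At each node the maps $b\mapsto x^\pm$ are injective, and $x^+\ne x^-$ if $\rho>0$. Only finitely many positions have been used before, so we can choose $b$ to avoid them. The nodes then have distinct positions. By Step 2, the set $\mathcal Y$ of positions has finitely many points in every bounded set.

*Step 4: the function and the oracle.* Let $\psi:[0,\infty)\to[0,1]$ be infinitely differentiable, equal to $0$ on $[0,r_0/4]$ and to $1$ on $[r_0/2,\infty)$. Put

$$
f_0(x)=\theta_1\int_0^{\|x\|}\psi(w)w^{p-1}\,dw .
$$

Then $\|\nabla f_0(x)\|\le4\delta\|x\|^{p/2}$. For $y\in\mathcal Y$, with its data $b,u,e_2$, define

$$
\varphi_y(x)=bu\,\chi_y(x)\,\frac{\sin(N_y\langle e_2,x\rangle)}{N_y}.
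$$

Here $\chi_y$ is a $C^\infty$ function with values in $[0,1]$ and $\chi_y(y)=1$, supported in a ball of radius $d_y\le r_0/4$ around $y$. The radii are so small that these balls are disjoint.

Since $\langle e_2,y\rangle=0$, we have $\nabla\varphi_y(y)=bu\,e_2$, and $|\langle e_2,x\rangle|\le d_y$ on the ball. For fixed $\chi_y$, the difference $\nabla\varphi_y-bu\,\chi_y\cos(N_y\langle e_2,\cdot\rangle)e_2$ tends to zero uniformly as $N_y\to\infty$. Choosing first $d_y$ small and then $N_y$ large, we can therefore ensure that

$$
\|\nabla\varphi_y(x)\|\le\frac{1+b_1}2\|x\|^{p/2},\qquad |\langle x,\nabla\varphi_y(x)\rangle|\le1,\qquad |\varphi_y(x)|\le f_0(x)
$$

for all $x$.

The locally finite sum $f=f_0+\sum_y\varphi_y$ is $C^\infty$ and nonnegative, with $f(0)=0$. It satisfies (7) with $\theta_2=1$ and $R=r_0/2$. For small $\delta$, it also satisfies $\|\nabla f(x)\|\le\|x\|^{p/2}$. At each $y\in\mathcal Y$, its gradient is the prescribed vector $h$.

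Let the oracle return $g^\pm$ with equal probabilities at points of $\mathcal Y$, and the exact gradient elsewhere. It is unbiased, and its variance at $y$ is $\rho b^2u^2\le\rho\|h\|^2$. Every trajectory of (1) is a branch of the tree, and so tends to infinity. ∎

### C.3 The Range of Moments

We use rare jumps that are timed to be visible at a common later iteration, an idea from Pemantle and Rosenthal (1999). To keep the oracle independent of $k$, we let the position of the noise-free trajectory record the time.

**Proof of Theorem 4.3.** Let $f$ be even, with $f(0)=0$, $f'(x)=x$ on $[0,1]$ and $f'(x)=x^{p-1}$ on $[1,\infty)$. It is $1$-smooth and dissipative of order $p$, and its gradient has $\tau$-growth with $\tau=\max\{p-1,0\}<p/2$.

*Step 1: the noise-free path.* Let $(y_k,u_k)$ be the noise-free solution of (1) from $(1,0)$. We claim that $0<u_{k+1}\le2y_k\le2$ for all $k$. This holds for $k=1$. If it holds for $k$, then

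$$
y_k>y_{k+1}\ge(1-2\eta)y_k\ge\frac{1+\beta}2y_k,\qquad 0<u_{k+2}\le\Big(\frac{4\beta}{1+\beta}+\varepsilon\Big)y_{k+1}\le2y_{k+1}.
$$

This proves the claim and shows that the $y_k$ are distinct points of $(0,1]$.

At $y_j$, let the oracle add $+J_j$ or $-J_j$ to the gradient, each with probability $\pi_j/2$, and nothing otherwise. At all other points it is exact.

*Step 2: a jump persists.* Suppose that the first nonzero noise occurs at time $j$ and equals $-J$. For $J\ge4/\varepsilon$, we have $w:=-v_{j+1}\in[\varepsilon J/2,\varepsilon J]$. As long as no further noise occurs,

$$
x_{j+i}=y_j+\eta w\frac{1-\beta^i}\varepsilon-\eta\sum_{l=1}^{i-1}(1-\beta^{i-l})f'(x_{j+l}),\qquad i\ge1 .
$$

For large $J$, the interval $I=[\eta\varepsilon J/4,\,1+\eta J]$ lies in $(1,\infty)$. On $I$ the oracle is exact and $0<f'\le CJ^{p-1}$. Induction on $i$ gives constants $c>0$ and $J_0\ge1$, independent of $j$, such that

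$$
x_{j+i}\in I\qquad\text{whenever }J\ge J_0\text{ and }1\le i\le cJ^{2-p}.\tag{19}
$$

*Step 3: timing the jumps.* Fix $A\ge J_0$ with $cA^{2-p}\ge1$. Let $n_0=1$ and $n_l=n_{l-1}+\lceil\exp(4^l)\rceil$. For $j=n_l-i$ with $1\le i\le n_l-n_{l-1}$, put

$$
J_j=A\,i^{1/(2-p)},\qquad \pi_j=c_0\,2^{-l}J_j^{-q}.
$$

Since $q/(2-p)>1$, we can choose $0<c_0\le\sigma^q$ so that $\sum_j\pi_j\le1/2$. Assumption 1 then holds with $\rho=0$.

The events that the first nonzero noise occurs at time $j$ and is negative are disjoint, and have probability at least $\pi_j/4$. By (19),

$$
\mathbb E|x_{n_l}|^{q+p-2}\ge\sum_{j=n_{l-1}}^{n_l-1}\frac{\pi_j}4\Big(\frac{\eta\varepsilon J_j}4\Big)^{q+p-2}=c'\,2^{-l}\sum_{i=1}^{n_l-n_{l-1}}\frac1i\ge c'\,2^l,
$$

where $c'>0$ does not depend on $l$. This proves the first assertion. The second follows from $f(x)\ge|x|^p/p-C$. ∎
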